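\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sign}{\operatorname{sign}}

\title{Valid Confidence Intervals from Unmixed Chains\\ for a Simplified Version of BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) is valued for its uncertainty intervals, but these are computed from Markov chains that often fail to mix. Ronen, Saarinen, Tan, Duncan and Yu proved such a failure for simplified BART, which has one tree and only Grow and Prune moves, and suggested running more chains on larger datasets. We determine what the additional chains achieve. We consider a broad class of smooth regression functions with $s\ge2$ relevant features, and any polynomial run length after a short burn-in. We prove that the errors of independent chains at a test point have asymptotically independent, uniformly random signs, even though the chains share one dataset. The range of $M$ draws, one from each chain, therefore covers the true value with probability tending to exactly $1-2^{1-M}$. The usual 95\% interval pooled over eight chains has limiting coverage at least 98\%. Both intervals have length at most $n^{-1/(s+2)+o(1)}$. In contrast, a single short chain has limiting coverage zero, and coverage tends to one if and only if the number of chains grows with $n$. None of this happens by approximating the posterior: the pooled distribution is asymptotically singular to it. The main tool is an entropy inequality that controls one subtree at all times while the whole chain stays far from equilibrium.
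\end{abstract}

\section{Introduction}

Decision tree models predict well, but it is hard to attach error bars to them. Bayesian CART \cite{cgm98} and Bayesian Additive Regression Trees (BART) \cite{cgm10} offer a solution: put a prior on trees and report posterior credible intervals. Versions of these posteriors are known to concentrate at nearly optimal rates \cite{rs19,rv20}. In one dimension they can also be used to build confidence bands for self-similar functions \cite{cr21}.

These guarantees concern the exact posterior. A user sees the output of several Markov chain Monte Carlo (MCMC) runs, each of which may be stuck near a different tree, and reports quantiles of the pooled draws. This paper asks whether the resulting interval contains the true regression function, and how the answer depends on the number of chains.

\subsection{Prior Work on Mixing and Multiple Chains}

Ronen et al.\ \cite{ronen} proved that the mixing time of \emph{simplified BART} is exponential in the sample size $n$, because the root split is hard to undo. They observed that this puts the meaning of the reported intervals in doubt, and suggested increasing the number of chains with $n$. They left open whether the sampled regression function, as opposed to the tree structure, also mixes slowly. Kim and Ro\v ckov\'a \cite{kr23} gave upper and lower mixing bounds for dyadic trees in one dimension. Tan et al.\ \cite{tan24} gave hitting time lower bounds for a modified sum-of-trees sampler on a fixed grid, and upper bounds under more trees, larger moves or tempering. These results measure distance from the posterior and do not determine coverage.

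Restarting the chain was already recommended in \cite{cgm98}, and multiple chains have been studied empirically as a way to improve BART intervals \cite{dorie,carnegie}. Outside tree models, Yao et al.\ \cite{yao} reweight unmixed chains for prediction, and Liu et al.\ \cite{liu} use entropy dissipation to show that slowly mixing chains can still solve optimization and recovery problems.

Two ideas from frequentist statistics are close to ours. The HulC \cite{hulc} turns $M$ independent, median-unbiased estimators into an interval of coverage $1-2^{1-M}$. It obtains independence by splitting the data and takes the median bias as an input. Here the data are not split, and both properties have to be derived from the dynamics of the sampler. Second, for partitions drawn independently of the data, much of the bias of one tree averages out over the partition \cite{ag14}, and valid intervals are available for Mondrian forests \cite{cku23}. Our partitions depend on the responses through every accept--reject decision.

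\subsection{Our contributions}

We analyze the chain of \cite{ronen} without changing its prior, proposals or filter. We let the feature grid become finer with $n$, so that the problem is nonparametric. To our knowledge, the results are the first coverage guarantees for a Bayesian tree sampler in a regime where it provably has not mixed.

\begin{enumerate}
\item \textbf{Valid intervals without mixing:} Given the data, a chain overestimates the regression function at a typical point with probability tending to $1/2$ (Theorem \ref{thm:coin}). This gives asymptotically exact confidence intervals, and a guarantee for the pooled interval used in practice (Theorem \ref{thm:cover}). Their length adapts to the unknown number of relevant features.
\item \textbf{The number of chains:} Coverage is governed by the number of chains. No choice of nominal level or polynomial run length makes it tend to one with a bounded number of them (Theorem \ref{thm:number} and Table \ref{tab}).
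\item \textbf{Failure to mix in function space:} At a typical point, the law of the sampled function value is asymptotically singular to its posterior law, however many chains are pooled (Theorem \ref{thm:singular}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Limiting coverage, in percent, with $M$ chains.}
\label{tab}
\begin{tabular}{lrrrr}
\toprule
Interval & $M=1$ & $M=4$ & $M=6$ & $M=8$\\
\midrule
Range of one draw per chain, any admissible run & 0 & 87.5 & 96.9 & 99.2\\
Pooled 95\% interval, short run & 0 & 87.5 & 96.9 & 99.2\\
Pooled 95\% interval, any admissible run & -- & $\ge80.0$ & $\ge93.6$ & $\ge98.0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, $\lambda=\log n$, and $A\ge2$ is an arbitrary fixed exponent.

\subsection{The Bayesian model specification}

\paragraph{Parameter space:} Divide $[0,1]^d$ into $m^d$ equal cubes, whose centres are the possible feature vectors. A \emph{box} is a product of intervals with endpoints in $m^{-1}\mathbb Z$. A tree structure $\T$ splits $[0,1]^d$ recursively into boxes. Together with a value $\theta_L$ for each leaf $L$, it defines a function $f$ on $[0,1]^d$. We write $b(\T)$ for the number of leaves and $w(\T)$ for the number of nodes whose two children are both leaves.

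\paragraph{Priors:} A node $R$ at depth $k$ is split with probability $p_k=\alpha(1+k)^{-\beta}$, unless it is a single cube. Here $0<\alpha<1$ and $\beta>0$, which includes the default values. The splitting rule has law $q_R$: a uniform available feature, then a uniform available threshold. Leaf values are independent $\mathcal N(\bar\mu,\sigma^2)$.

\paragraph{Data likelihood:} The model treats the responses as independent $\mathcal N(f(x_i),v)$, where $v=a\sigma^2$. All hyperparameters are fixed. We write $p$ for the prior and $\pi$ for the posterior on tree structures.

\subsection{Simplified BART}

The chain starts at the trivial tree $\T_0$. With probability $1/2$ it proposes to \textbf{Grow} a uniform leaf $R$ by a rule drawn from $q_R$. Otherwise it proposes to \textbf{Prune} one of the $w(\T)$ eligible nodes, chosen uniformly. Impossible moves are rejected, and the rest pass through the Metropolis--Hastings filter. If $\T'$ is $\T$ with one more split, whose rule has probability $q$, the transition probabilities are
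\begin{equation}\label{eq:kernel}
Q(\T'|\T)=\frac q2\min\Big\{\frac1{b(\T)},\frac r{w(\T')}\Big\},\qquad
Q(\T|\T')=\frac12\min\Big\{\frac1{w(\T')},\frac1{r\,b(\T)}\Big\}.
\end{equation}
Here $r=\pi(\T')/(q\,\pi(\T))$ depends on the split, its node and its depth, but not on the rest of the tree. At each iteration, leaf values are drawn from their Gaussian conditional posterior.

\subsection{The data generating process}

The dimension $d$ is fixed and $n^{1/3}\le m\le n^A$. The data $\D$ are $n$ i.i.d.\ pairs with $x_i$ uniform on the grid and $y_i=f_0(x_i)+e_i$. The noise is independent of $x_i$ and satisfies $\E \exp(ue_i)\le \exp(vu^2/2)$ for all $u$. Thus it need not be Gaussian, and the model may overstate its size.

The function $f_0\in C^1([0,1]^d)$ is fixed. It depends only on an unknown set $S$ of $s\ge2$ \emph{relevant} features. We assume the following for each $j\in S$.
\begin{itemize}
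\item[(A1)] $\partial_jf_0\ne0$ almost everywhere.
\item[(A2)] Almost every split on $j$ is informative. That is, take a rectangle in $[0,1]^d$ with any subset of its faces fixed on the boundary of the cube, and a threshold on feature $j$. For Lebesgue almost every position of the threshold and the other faces, $f_0$ has different means on the two parts.
\end{itemize}

For additive functions and for coordinatewise monotone functions, (A1) implies (A2). Both conditions hold if $f_0$ is real-analytic near the cube and each relevant feature has a nonconstant main effect, because a nonzero analytic function vanishes only on a null set. Friedman's test function is an example. We write
\[
\eps=n^{-1/(s+2)}
\]
for the minimax estimation rate of Lipschitz functions of $s$ variables.

\subsection{Running and pooling several chains}

An iteration made from $\T$ counts as $1/(2b(\T))$ of a \emph{sweep}, so a leaf receives one Grow proposal per sweep on average. A \emph{retention rule} selects a nonempty finite set of iterations as a function of the chain's sequence of trees. It is \emph{admissible} if, with probability tending to one, all retained iterations come after $\lambda^2$ sweeps and no later than iteration $n^A$. We will see that a sweep takes $O(n)$ iterations, so the following two rules are admissible.
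\begin{itemize}
\item The \emph{short run} retains sweeps $\lambda^2$ to $2\lambda^2$. It takes $O(n\log^2n)$ iterations.
\item A \emph{long run} retains the second half of $T$ iterations, for a deterministic $T$ with $n\lambda^3\le T\le n^A$.
\end{itemize}

A \emph{draw} from a chain is the function $f$ at a uniformly chosen retained iteration. Now run $M$ chains independently on the same data. For $0<\gamma<1$, the \emph{pooled interval} $I_{M,\gamma}(x)$ runs from the $\gamma/2$ quantile to the $1-\gamma/2$ quantile of the retained values $f(x)$, with equal weight on each chain.

\section{Coverage of Unmixed Chains}\label{sec:main}

\paragraph{Notation on probabilities:} The test point $x$ is uniform on $[0,1]^d$ and independent of the data and the chains. The symbols $\P$ and $\E$ refer to all three sources of randomness, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The retention rule is always admissible.

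For $\xi\in\mathbb R^s$ with ordered coordinates $\xi_{(1)}\ge\dots\ge\xi_{(s)}$, put
\[
\psi(\xi)=\frac1{s+2}\sum_{i=1}^{s-1}\frac{i(s-i)}{s-i+2}\,(\xi_{(i)}-\xi_{(i+1)}).
\]
Let $\Psi$ be the value of $\psi$ at a $\mathcal N(0,(s+2)^{-1}\mathbf I_s)$ vector. It is almost surely positive. Our main result describes both the sign and the size of the error.

\begin{theorem}[The sign of the error is a fair coin]\label{thm:coin}
Let $f$ be a draw from simplified BART. Then
\[
\P\{f(x)>f_0(x)\mid\D,x\}\longrightarrow\tfrac12\quad\text{in probability},
\]
and $\lambda^{-1/2}\log(|f(x)-f_0(x)|/\eps)$ converges in distribution to $\Psi$.
\end{theorem}

The conditioning on $\D$ is what makes the theorem useful. It says that, as far as signs are concerned, rerunning the sampler is as good as collecting a new dataset.

\begin{theorem}[Valid intervals]\label{thm:cover}
Fix $M$ and $\gamma$.
\begin{itemize}
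\item[(a)] Let $f_{(1)}\le\dots\le f_{(M)}$ be the values at $x$ of one draw from each chain. For $1\le k\le M/2$,
\[
\P\{f_{(k)}\le f_0(x)\le f_{(M+1-k)}\}\longrightarrow 2^{-M}\sum_{i=k}^{M-k}\binom Mi.
\]
\item[(b)] With $J_\gamma=\frac\gamma2\log\gamma+(1-\frac\gamma2)\log(2-\gamma)>0$,
\[
\liminf_{n\to\infty}\P\{f_0(x)\in I_{M,\gamma}(x)\}\ge1-2e^{-MJ_\gamma}.
\]
\end{itemize}
Both intervals have length at most $\eps\exp(O_P(\sqrt{\log n}))$. The length bound for $I_{M,\gamma}$ also holds when $M$ varies with $n$.
\end{theorem}

The proof gives (a) and (b) conditionally on $(\D,x)$, in probability. Hence they also describe the frequentist coverage at each fixed point outside a set of vanishing volume.

\begin{theorem}[The number of chains]\label{thm:number}
Fix $\gamma$.
\begin{itemize}
\item[(a)] For the short run and any fixed $M<2/\gamma$, the coverage of $I_{M,\gamma}(x)$ tends to $1-2^{1-M}$. For a single chain it tends to zero.
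\item[(b)] For the short run and for long runs, there is $c_0>0$, independent of $\gamma$ and $M$, such that $\liminf_n\P\{f_0(x)\notin I_{M,\gamma}(x)\}\ge c_0^M$.
\item[(c)] For these rules, the coverage of $I_{M_n,\gamma}(x)$ tends to one if and only if $M_n\to\infty$.
\end{itemize}
\end{theorem}

Pooling infinitely many chains produces the conditional law of $f(x)$ given $(\D,x)$. One might expect this law to approximate the posterior.

\begin{theorem}[Pooling does not recover the posterior]\label{thm:singular}
The total variation distance between the conditional law of a draw $f(x)$ given $(\D,x)$ and the posterior law of $f(x)$ tends to one in probability.
\end{theorem}

The proofs exploit the bottleneck found in \cite{ronen}. While a cell is large, the chain accepts the first split proposed on a relevant feature and never undoes it. The logarithms of the side lengths of the cell containing $x$ therefore perform random walks driven by the sampler's own randomness. Each chain ends with an elongated cell, and two chains end with cells of very different lengths. The bias in such a cell changes sign at the midpoint of its long side, and sign patterns at very different scales are nearly orthogonal.

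The main difficulty lies in the lowest levels of the tree. These keep moving and depend on the noise, so we must show that they do not break a cell into pieces in which noise dominates bias. Subtrees do not evolve independently, because \eqref{eq:kernel} contains the global counts $b$ and $w$. This dependence is weak, but it acts for $n^A$ steps. The next lemma bounds its effect uniformly in time.

\begin{lemma}[Locality without mixing]\label{lem:local}
Consider an irreducible continuous-time Markov chain on a finite set $O\times I$ that is reversible with respect to $\pi_O\otimes\pi_I$ and changes one coordinate at a time. Suppose the rates $q_i(o,o')$ of the jumps $(o,i)\to(o',i)$ satisfy $q_i(o,o')\le(1+\delta)q_{i'}(o,o')$ for all $o\ne o'$ and all $i,i'$. If the chain starts at $(o_0,i_0)$, the law $\nu_t^I$ of its second coordinate satisfies, for all $t\ge0$,
\[
\KL(\nu_t^I\|\pi_I)\le\log\frac1{\pi_I(i_0)}+\frac{\delta^2}4\log\frac1{\pi_O(o_0)\pi_I(i_0)}.
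\]
\end{lemma}

To apply it we need some geometry. A box $R$ has volume $|R|$ and side lengths $h_j(R)$. Put
\[
h(R)=\max_{j\in S}h_j(R),\qquad G_j(R)=n|R|h_j(R)^2,\qquad G(R)=n|R|h(R)^2.
\]
The quantity $G_j(R)$ is the order of the impurity decrease available from splitting on $j$. Call a box $L$ \emph{large} if $n|L|\ge\eps^{-1.4}$.

\begin{lemma}[The frozen cell]\label{lem:cell}
There is a random box $R_*\ni x$ such that, w.h.p.:
\begin{itemize}
\item[(a)] $\lambda^{1.01}\le G(R_*)\le\lambda^{1.02}$. The relevant sides of $R_*$ have length $\eps\exp(O(\lambda^{0.55}))$, and its other sides have length one.
\item[(b)] From sweep $\lambda^2$ to iteration $n^A$, $R_*$ is a node of the tree. It contains at most $\lambda^2$ leaves, of which at most $\lambda^{0.03}$ are large.
\item[(c)] If $R_*'$ is the box of a second chain with the same $(\D,x)$, then $|\log(h(R_*)/h(R_*'))|\ge\lambda^{0.4}$.
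\end{itemize}
Moreover, $\lambda^{-1/2}\log(h(R_*)/\eps)$ converges in distribution to $\Psi$.
\end{lemma}

Since $R_*$ contains few leaves, the leaf at $x$ is almost as big as $R_*$, and its bias dominates its noise.

\begin{lemma}[Bias determines the error]\label{lem:bias}
Let $f$ be a draw, $L$ its leaf containing $x$, $\bar x$ the centre of $L$, and $j$ the first relevant feature with $h_j(L)=h(L)$. Then $\lambda^{-0.04}\le h(L)/h(R_*)\le1$ w.h.p. The ratio $|f(x)-f_0(x)|/h(L)$ and its reciprocal are $O_P(1)$, and w.h.p.
\[
\sign(f(x)-f_0(x))=\sign\big(\partial_jf_0(x)\,(\bar x_j-x_j)\big).
\]
\end{lemma}

The last two lemmas are needed only for Theorems \ref{thm:number} and \ref{thm:singular}. The second is a contraction result of a familiar kind \cite{rs19,rv20}, which we prove for the present prior for completeness.

\begin{lemma}[Persistent leaves]\label{lem:persist}
(a) In the short run, w.h.p.\ the leaf containing $x$ is the same in all retained trees. (b) There is $c>0$ such that, in a long run and for every fixed $\eta>0$, with probability at least $c-o(1)$ a single box is the leaf containing $x$ in at least a fraction $1-\eta$ of the retained trees.
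\end{lemma}

\begin{lemma}[Posterior error]\label{lem:post}
If $f$ is sampled from the exact posterior, then $|f(x)-f_0(x)|=O_P(\eps\lambda^2)$.
\end{lemma}

The lemmas are proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:coin}]
The limit in distribution follows from Lemmas \ref{lem:cell} and \ref{lem:bias}. For the signs, let $H_j(x)=\sign(\bar x_j-x_j)$ if $j$ is the feature selected in Lemma \ref{lem:bias}, and $H_j(x)=0$ otherwise. Since $f(x)$ has no atoms, that lemma gives
\[
2\P\{f(x)>f_0(x)\mid\D,x\}-1=\sum_{j\in S}\sign(\partial_jf_0(x))\,\E\{H_j(x)\mid\D,x\}+o_P(1).
\]
The second moment of $\E\{H_j(x)\mid\D,x\}$ equals $\E\int H_jH_j'$, where primes refer to a second chain. It suffices to show that this tends to zero.

Fix $\eta>0$ and a line parallel to axis $j$. The first tree cuts the line into intervals $I$, on each of which $H_j$ is zero or a Haar function. The second tree does the same with intervals $I'$. The integral $\int_{I\cap I'}H_jH_j'$ vanishes unless the interior of $I$ contains an endpoint or the midpoint of $I'$. For each $I'$ there are at most three such $I$. Pairs with $|I|\le\eta|I'|$ therefore contribute at most $3\eta$ in absolute value, and by symmetry so do pairs with $|I'|\le\eta|I|$. Integrating over lines gives
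\[
\E\int H_jH_j'\le6\eta+\P\{\eta<h(L)/h(L')<1/\eta\}.
\]
The probability tends to zero by Lemmas \ref{lem:cell}(c) and \ref{lem:bias}, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Given $(\D,x)$ the chains are i.i.d., so (a) follows from Theorem \ref{thm:coin}. Let $P_k$ be the fraction of the retained values of chain $k$ that exceed $f_0(x)$, and let $\bar P$ be the average of $P_1,\dots,P_M$. Almost surely, the pooled interval covers if $\bar P\in(\gamma/2,1-\gamma/2)$ and misses if $\bar P\notin[\gamma/2,1-\gamma/2]$. Given $(\D,x)$, the $P_k$ are i.i.d.\ in $[0,1]$ with mean $1/2+o_P(1)$. Hoeffding's inequality in relative entropy form \cite[Theorem 1]{hoeffding} bounds each tail by $e^{-MJ_\gamma}+o_P(1)$, which proves (b).

By Theorem \ref{thm:coin}, the expected fraction of pooled values farther than $\eps e^{K\sqrt\lambda}$ from $f_0(x)$ tends to $\P\{\Psi>K\}$. The length bounds follow from Markov's inequality, or from a union bound in case (a).
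\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
By Lemma \ref{lem:bias}, the leaf containing $x$ determines the sign of the error in all but an $o_P(1)$ fraction of retained iterations. For the short run, Lemma \ref{lem:persist}(a) then gives $\min(P_k,1-P_k)\to0$ in probability. By Theorem \ref{thm:coin}, $P_1,\dots,P_M$ converge jointly to independent fair Bernoulli variables. When $M<2/\gamma$, their average lies in $(\gamma/2,1-\gamma/2)$ unless they are all equal. This proves (a).

For either rule, Lemma \ref{lem:persist} shows that one of the events $\{P_1<\gamma/2\}$ and $\{P_1>1-\gamma/2\}$ has probability at least $c_0-o(1)$, with $c_0$ independent of $\gamma$. By conditional independence and Jensen's inequality, it occurs for all $M$ chains with probability at least $c_0^M-o(1)$. This proves (b), and hence the necessity in (c). If $M_n\to\infty$, then $\bar P\to1/2$ in probability by Chebyshev's inequality, which proves sufficiency.
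\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
Consider the event $|f(x)-f_0(x)|\le\eps\lambda^3$. Its probability tends to one under the posterior, by Lemma \ref{lem:post}. It tends to zero for a draw from the chain, by Theorem \ref{thm:coin} and the positivity of $\Psi$. The conditional probabilities given $(\D,x)$ have the same limits in probability.
\end{proof}

\section{Discussion}

Our results support the advice in \cite{ronen} to run more chains, and explain why it works. Each chain freezes around a partition that its own early proposals largely determine. Its error is then mostly bias, which a short chain cannot detect. Across chains the sign of this bias is random, so the spread between chains measures the error. Disagreement between chains is thus both evidence that the posterior has not been sampled and the source of valid intervals. The price is an error that exceeds the Lipschitz minimax rate by a factor $\exp(\Theta_P(\sqrt{\log n}))$.

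The results have limits. They concern a fixed $f_0$ and typical test points, and are not uniform over a function class. The error terms in the proofs decay very slowly, so Table \ref{tab} is not a finite-sample claim. For long runs we show that a bounded number of chains misses with positive probability, but we do not show that one chain falls below its nominal level.

\paragraph{Future Directions:} The most important extensions are to \textbf{Change} and \textbf{Swap} moves and to sums of trees. In both settings early splits can be revised, so the random walk description has to be replaced. The case $s=1$ needs a different argument, since cells then have no aspect ratio to randomize. Dependent features and a prior on the noise variance are also open. Lemma \ref{lem:local} is not specific to trees and may apply to other birth--death samplers whose components interact only through global counts.

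\begin{thebibliography}{99}\small
\bibitem{ag14} S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.
\bibitem{carnegie} N. B. Carnegie. Comment: Contributions of model features to BART causal inference performance using ACIC 2016 competition data. \emph{Statist. Sci.} 34, 2019.
\bibitem{cr21} I. Castillo and V. Ro\v ckov\'a. Uncertainty quantification for Bayesian CART. \emph{Ann. Statist.} 49, 2021.
\bibitem{cku23} M. D. Cattaneo, J. M. Klusowski and W. G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702, 2023.
\bibitem{cgm98} H. A. Chipman, E. I. George and R. E. McCulloch. Bayesian CART model search. \emph{J. Amer. Statist. Assoc.} 93, 1998.
\bibitem{cgm10} H. A. Chipman, E. I. George and R. E. McCulloch. BART: Bayesian additive regression trees. \emph{Ann. Appl. Stat.} 4, 2010.
\bibitem{dorie} V. Dorie, J. Hill, U. Shalit, M. Scott and D. Cervone. Automated versus do-it-yourself methods for causal inference. \emph{Statist. Sci.} 34, 2019.
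\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{he14} J. M. Horowitz and M. Esposito. Thermodynamics with continuous information flow. \emph{Phys. Rev. X} 4, 2014.
\bibitem{kr23} J. Kim and V. Ro\v ckov\'a. On mixing rates for Bayesian CART. arXiv:2306.00126, 2023.
\bibitem{hulc} A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: Confidence regions from convex hulls. arXiv:2105.14577, 2021.
\bibitem{liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
\bibitem{maas} J. Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.} 261, 2011.
\bibitem{rs19} V. Ro\v ckov\'a and E. Saha. On theory for BART. \emph{AISTATS}, 2019.
\bibitem{rv20} V. Ro\v ckov\'a and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.} 48, 2020.
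\bibitem{ronen} O. Ronen, T. Saarinen, Y. S. Tan, J. Duncan and B. Yu. A mixing time lower bound for a simplified version of BART. arXiv:2210.09352, 2022.
\bibitem{tan24} Y. S. Tan, O. Ronen, T. Saarinen and B. Yu. On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958, 2024.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yao} Y. Yao, A. Vehtari and A. Gelman. Stacking for non-mixing Bayesian computations. \emph{J. Mach. Learn. Res.} 23, 2022.
\end{thebibliography}

\appendix
\section{Appendix: Proof details for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:local} (Locality without mixing)}

Splitting entropy production between two coordinates is standard in stochastic thermodynamics \cite{he14}, and the use of the logarithmic mean follows \cite{maas}.

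\begin{proof}
Let $\rho(o,i)$ be the density of the law at time $t>0$ with respect to $\pi_O\otimes\pi_I$. It is positive by irreducibility. Let $F(t)$ be the relative entropy of this law, and $\bar F(t)$ that of its first marginal with respect to $\pi_O$.

Fix a pair $\{o,o'\}$ with positive rates, and write $\pi_O(o)q_i(o,o')=c_{oo'}g_i$ with $1\le g_i\le1+\delta$. Put $\rho_i=\pi_I(i)\rho(o,i)$, $\rho_i'=\pi_I(i)\rho(o',i)$ and $\Delta_i=\rho_i-\rho_i'$. By reversibility, jumps between $o$ and $o'$ contribute $c_{oo'}J$ to $-F'(t)$ and $c_{oo'}\bar J$ to $-\bar F'(t)$, where
\[
J=\sum_ig_i\Delta_i\log\frac{\rho_i}{\rho_i'},\qquad
\bar J=\Big(\sum_ig_i\Delta_i\Big)\log\frac{\sum_i\rho_i}{\sum_i\rho_i'}.
\]
Let $\Lambda(u,u')=(u-u')/\log(u/u')=\int_0^1u^z(u')^{1-z}dz$ and $\Lambda_i=\Lambda(\rho_i,\rho_i')$. H\"older's inequality gives $\Lambda(\sum\rho_i,\sum\rho_i')\ge\sum\Lambda_i$. Using $uu'\le(u+u')^2/4$ and then Cauchy--Schwarz,
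\[
\bar J=\frac{(\sum g_i\Delta_i)(\sum\Delta_i)}{\Lambda(\sum\rho_i,\sum\rho_i')}
\le\frac{\big(\sum\frac{1+g_i}2\Delta_i\big)^2}{\sum\Lambda_i}
\le\sum_i\frac{(1+g_i)^2}{4g_i}\cdot\frac{g_i\Delta_i^2}{\Lambda_i}
\le\Big(1+\frac{\delta^2}4\Big)J.
\]
Jumps of the second coordinate contribute a nonnegative amount to $-F'$ and nothing to $-\bar F'$. Hence $-\bar F'\le-(1+\delta^2/4)F'$. Integrating gives
\[
F(t)-\bar F(t)\le F(0)-\bar F(0)+\tfrac{\delta^2}4F(0).
\]
The right side is the claimed bound. The left side is the average relative entropy of the conditional law of $i$ given $o$. By convexity it is at least $\KL(\nu_t^I\|\pi_I)$.
\end{proof}

\subsection{Estimates on the data}

For a box $L$, let $N_L$ be its number of observations and $\bar y_L$ their mean response. Let $\bar f_L$ be the mean of $f_0$ over the grid points of $L$, and let $V_L$ be $n|L|$ times the corresponding variance, so that $V_L\le CG(L)$. With $\phi_v$ the $\mathcal N(0,v)$ density, put
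\[
D_L=\sum_{x_i\in L}(y_i-\bar f_L),\qquad
Z(L)=\int\prod_{x_i\in L}\frac{\phi_v(y_i-\theta)}{\phi_v(e_i)}\,\mathcal N(d\theta;\bar\mu,\sigma^2).
\]
For a subtree $\U$ rooted at a given box and depth, let $W(\U)=p(\U)\prod_LZ(L)$. Here $p(\U)$ is its probability under the prior branching process, and the product is over its leaves. Thus $\pi\propto W$ on whole trees. Let $b_+(\U)$ be the number of large leaves.

Let $\varrho(L)=\max_{z\in L,\,j\in S}|z_j-x_j|$. Call $L$ \emph{regular} if
\[
n|L|\ge1/\eps\qquad\text{and}\qquad |L|\ge e^{-\lambda^{0.6}}\varrho(L)^s.
\]

\begin{lemma}\label{lem:data}
W.h.p.\ the following hold for all boxes $L$.
\begin{itemize}
\item[(a)] $\big|N_L-n|L|\big|\le C(\sqrt{\lambda n|L|}+\lambda)$ and $D_L^2\le C\lambda N_L$.
\item[(b)] $-C(V_L+\lambda)\le\log Z(L)\le-cV_L+C\lambda$. If $G(L)\le\lambda\le n|L|$, then also
$\log Z(L)\ge-\frac12\log(n|L|)-C\sqrt{\lambda G(L)}-C$.
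\item[(c)] $\sum_\U W(\U)\,e^{b(\U)}\eps^{-0.65\,b_+(\U)}\le n^C$, where the sum is over subtrees rooted at $L$ at any given depth at most $\lambda^3$.
\item[(d)] If $L$ is regular, then $D_L^2\le C\lambda^{0.6}n|L|$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $n^C$ boxes. Given which observations fall in $L$, the terms of $D_L$ are independent, centred and sub-Gaussian. So (a) follows from Bernstein's inequality, the sub-Gaussian tail bound and a union bound.

For (b), let $\hat V_L=\sum_{x_i\in L}(f_0(x_i)-\bar f_L)^2$ and $X_L=\sum_{x_i\in L}e_i(f_0(x_i)-\bar f_L)$. The same tools give $V_L/2-C\lambda\le\hat V_L\le2V_L+C\lambda$ and $X_L^2\le C\lambda\hat V_L$ for all $L$. With $u=\bar\mu-\bar f_L$, Gaussian integration gives
\begin{equation}\label{eq:Z}
\log Z(L)=-\frac{\hat V_L+2X_L}{2v}-\frac12\log\Big(1+\frac{N_L}a\Big)+\frac1{2v}\Big(\frac{(D_L+au)^2}{N_L+a}-au^2\Big).
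\end{equation}
This proves the first claim. The second follows because $\hat V_L\le CN_Lh(L)^2\le CG(L)$ when $n|L|\ge\lambda$.

For (c), note that the conditional posterior of a leaf value is
\begin{equation}\label{eq:theta}
\theta_L-\bar f_L\sim\mathcal N\Big(\frac{D_L+au}{N_L+a},\frac v{N_L+a}\Big).
\end{equation}
Let $Z'(L)$ be the integral defining $Z(L)$, restricted to $|\theta-\bar f_L|\le\eps^{2/3}$. On event (a), \eqref{eq:theta} shows that $Z(L)\le2Z'(L)$ for every large $L$. Given the design, the integrand has expectation at most one for each $\theta$, by our assumption on the noise. Hence
\begin{equation}\label{eq:anneal}
\E\{Z(L)\mid\text{design}\}\le1,\qquad\E\{Z'(L)\mid\text{design}\}\le C\eps^{2/3},
\end{equation}
and different leaves are conditionally independent. The expectation of the sum in (c), restricted to event (a), is therefore at most $\sum_\U p(\U)e^{b(\U)}$. Let $z_k$ be the supremum of this prior moment over roots at depth $k$. Then $z_k\le e+p_kz_{k+1}^2$. Since trees on the grid are finite, induction on the size of the box gives $z_k\le2e$ once $p_k\le1/(4e)$, and so $z_k\le C$ for all $k$. Markov's inequality and a union bound prove (c).

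For (d), condition on $x$. Enclose each regular $L$ in a product $B$ of intervals of the form $[k2^{-l},(k+2)2^{-l}]$, with sides at most four times those of $L$. There are $O(\lambda)$ dyadic scales for $\varrho(L)$. The relevant sides of $L$ are at least $ce^{-\lambda^{0.6}}\varrho(L)$, and its other sides are at least $ce^{-\lambda^{0.6}}$. So only $\exp(O(\lambda^{0.6}))$ sets $B$ occur, and $N_B\le Cn|L|$ by (a).

Given which observations fall in $B$, $D_L$ is a bounded linear combination of the centred empirical sums of $e\,1_L$, $f_01_L$ and $1_L$. Boxes form a VC class, so the chaining tail bound \cite[Sections 8.1 and 8.3]{vershynin} gives
\[
\P\Big\{\max_{L\subset B}|D_L|>C(1+z)\sqrt{N_B}\Big\}\le Ce^{-z^2}.
\]
Take $z=C\lambda^{0.3}$ and a union bound over $B$.
\end{proof}

From now on we work on the event of Lemma \ref{lem:data}.

\subsection{Proof of Lemma \ref{lem:cell} (The frozen cell)}\label{app:cell}

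\begin{proof}
\textit{Step 1: Size and depth.} By reversibility, $Q^k(\T|\T_0)\le\pi(\T)/\pi(\T_0)=W(\T)/W(\T_0)$ for all $k$. Lemma \ref{lem:data}(b) gives $W(\T_0)\ge e^{-Cn}$. By Lemma \ref{lem:data}(c) and a union bound, w.h.p.\ $b\le Cn$ throughout the first $n^A$ iterations. In particular a sweep takes $O(n)$ iterations. Such trees have $p(\T)\ge n^{-Cb(\T)}$, so the same two estimates give
\begin{equation}\label{eq:budget}
\log(1/\pi(\T))\le Cn\lambda.
\end{equation}

Embed the chain in continuous time by making iterations at rate $2b(\T)$. Each leaf then receives Grow proposals at rate one. Elapsed time minus the sweep count is a martingale whose predictable variation is at most the sweep count. So w.h.p.\ the two agree up to $o(\lambda^2)$ until time $t_1=4\lambda^2$.

The process $e^{-3t}\sum_L2^{\mathrm{depth}(L)}$ is a supermartingale, so w.h.p.\ all depths stay below $\lambda^3$ until time $t_1$. Every internal node lies at or above one of the $w$ nodes that can be pruned. Hence $b-1\le\lambda^3w$ during this period.

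\medskip
\textit{Step 2: Strong and weak splits.} Consider a split of $R$ on feature $j$ into $R_1,R_2$, with volume fractions $U,1-U$. Its population impurity decrease is
\[
\Gamma=V_R-V_{R_1}-V_{R_2}=n|R|\,U(1-U)(\bar f_{R_1}-\bar f_{R_2})^2.
\]
We have $\Gamma=0$ for $j\notin S$, and $\Gamma\le CG_j(R)$ always. If $|\partial_jf_0|\ge\kappa$ on $R$, then $\Gamma\ge\kappa^2G_j(R)U(1-U)/4$.

Suppose both children are regular and the depth is at most $\lambda^3$. Put $\tilde N=N_{R_1}N_{R_2}/N_R$. Gaussian integration relates $r$ to the empirical impurity decrease, as in \cite[Lemma 4]{ronen}:
\begin{equation}\label{eq:r}
\log r=\frac{\tilde N(\bar y_{R_1}-\bar y_{R_2})^2}{2v}-\frac12\log\tilde N+O(\log\lambda).
\end{equation}
By Lemma \ref{lem:data}(a,d),
\begin{equation}\label{eq:gain}
\sqrt{\tilde N}\,|\bar y_{R_1}-\bar y_{R_2}|=(1+o(1))\sqrt\Gamma+O(\lambda^{0.3}).
\end{equation}
Since $c/\eps\le\tilde N\le n$, it follows that $c\Gamma-\lambda\le\log r\le C\Gamma-c\lambda$.

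Call a split \emph{frozen} if $r\ge n^{A+2}$. By \eqref{eq:kernel} and $w(\T')\le b(\T)$, a frozen split is always accepted, and a proposal to prune it is accepted with probability at most $1/r$. We may therefore assume that no frozen split is pruned in the first $2n^A$ iterations. Its ancestors then persist as well.

Call a split \emph{strong} if $\Gamma\ge C_1\lambda$ and \emph{weak} if $\Gamma\le c_1\lambda$. We choose the constants so that, when the children are regular, strong splits are frozen and weak splits have $r\le n^{-c}$. Before time $t_1$, a Grow proposal is accepted with probability at most $2\lambda^3r$. We will examine only $O(\lambda^3)$ weak proposals with regular children, so we may assume that all of them are rejected.

\medskip
\textit{Step 3: A reference process that ignores the data.} Let $R(t)$ be the leaf containing $x$, which we call the tagged leaf. Generate its Grow proposals from $d$ independent Poisson clocks of rate $1/d$, one per feature, with i.i.d.\ uniform marks. A mark $u$ selects the $\lceil uk\rceil$-th of the $k$ available thresholds. This describes the chain as long as every feature is available in $R(t)$, which will be the case below. The clocks and marks are independent of $(\D,x)$.

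For $j\in S$, start from $[0,1]$. At each ring of clock $j$, cut the current interval at the fraction given by the mark and keep the part containing $x_j$. Let $u_j(t)$ be minus the logarithm of its length. Since $x$ is uniform, the fractions kept are i.i.d.\ with density $2z$ on $(0,1)$. So the $u_j$ are independent compound Poisson processes with mean and variance $t/(2d)$. Put
\[
t_*=\frac{2d\lambda}{s+2},\qquad\xi_j=\lambda^{-1/2}\Big(u_j(t_*)-\frac\lambda{s+2}\Big).
\]
Then $\xi$ converges in distribution to $\mathcal N(0,(s+2)^{-1}\mathbf I_s)$. By this limit, union bounds and Kolmogorov's maximal inequality, the following hold w.h.p.
\begin{itemize}
\item[(R1)] There are at most $\lambda^3$ rings before $t_1$. Their marks lie in $[\lambda^{-4},1-\lambda^{-4}]$. Each cut misses $x_j$ by at least $\lambda^{-4}$ times the length of the interval being cut.
\item[(R2)] $|u_j(t)-t/(2d)|\le\lambda^{0.55}$ for $t\le2t_*$.
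\item[(R3)] $|u_j(t)-u_j(t_*)-(t-t_*)/(2d)|\le\lambda^{0.3}$ for $|t-t_*|\le\lambda^{0.58}$.
\item[(R4)] The $\xi_j$ differ pairwise by at least $\lambda^{-0.05}$.
\end{itemize}

\textit{Step 4: The tagged leaf follows the reference process.} Say that $j\in S$ is \emph{active} until the first time $\tau_j$ at which $G_j(R(t))\le\lambda^{1.02}$. Put $\tau=\max_j\tau_j$ and $R_*=R(\tau)$. We claim that the following hold until time $\tau$, or until the tagged leaf first receives a proposal on an active feature that is not strong.
\begin{itemize}
\item[(i)] The children in all splits proposed at $R(t)$ are regular.
\item[(ii)] $h_j(R(t))=1$ for $j\notin S$, and $-\log h_j(R(t))=u_j(t\wedge\tau_j)+O(\log\lambda)$ for $j\in S$.
\item[(iii)] $t\le t_*+O(\lambda^{0.55})$, and every $\tau_j$ that has occurred equals $t_*+O(\lambda^{0.55})$.
\end{itemize}
We use induction over iterations. By (ii), (iii) and (R2), every relevant side equals $\exp(-t/(2d)+O(\lambda^{0.55}))$, which is at least $n^{-1/4-o(1)}$. With (R1), this gives (i) for the next proposal. Proposals on irrelevant features are then rejected, and proposals on active features are frozen.

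Each cut adds at most $1/m$ to the distance between the actual and reference endpoints. Since $m\ge n^{1/3}$, (R1) ensures that both processes keep the same side of each cut. This gives (ii) for active features.

For an inactive feature $j$, write $h_j(t)=h_j(R(t))$. We show that $\lambda^{-C}\le h_j(t)/h_j(\tau_j)\le1$, treating features in the order in which they become inactive. The upper bound holds because all splits on $j$ up to $\tau_j$ are frozen. The bounds for earlier features then give $G_j(R(t))\le\lambda^C(h_j(t)/h_j(\tau_j))^3$. An accepted split on $j$ is not weak, so $G_j\ge1$ just before it, and it shortens the side by a factor of at most $2\lambda^4$. This proves the lower bound and completes (ii).

By (ii), for $t\le\tau_j$,
\begin{equation}\label{eq:G}
\log G_j(R(t))=\lambda-\sum_{k\in S}u_k(t\wedge\tau_k)-2u_j(t)+O(\log\lambda).
\end{equation}
The left side is positive before $\tau_j$, and it is $O(\log\lambda)$ at $\tau_j$ by (R1). By (R2), the first feature becomes inactive at time $t_*+O(\lambda^{0.55})$. After that, the right side of \eqref{eq:G} falls at rate at least $3/(2d)$, up to an error $O(\lambda^{0.55})$. This proves (iii).

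\medskip
\textit{Step 5: Active proposals are strong.} Fix $j\in S$ and a level $g$, and start at a stopping time at which $|\partial_jf_0|\ge\kappa$ on the tagged leaf and that leaf is a child of a frozen split. Consider the proposals on $j$ that it receives while $G_j>g$, stopping after the first one that is not frozen. After a frozen split, all later tagged leaves lie inside one of its children. So $G_j$ is nonincreasing along these proposals. It is at least halved whenever $U\in[1/4,3/4]$, which has conditional probability at least $1/2$. The expected number of proposals with $2^ig<G_j\le2^{i+1}g$ is thus at most two. Each proposal has $\min(U,1-U)\le z$ with conditional probability at most $4z$. Summing over $i\ge0$ gives
\begin{equation}\label{eq:halving}
\begin{aligned}
\P\{\text{one of these proposals is not strong}\}&\le C\kappa^{-2}\lambda/g,\\
\P\{\text{one of them has a child with }G_j<g'\}&\le C(g'/g)^{1/3}.
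\end{aligned}
\end{equation}

Fix $t_0$. The reference process up to $t_0$ does not depend on $n$, and given the clocks its cut positions have a joint density. By (A2), $\Gamma/n$ has a positive limit for each of its finitely many splits. So w.h.p.\ all active proposals before $t_0$ are strong. The reference intervals shrink to $x$. By (A1) and continuity, we can choose $t_0$ and $\kappa$ so that, with limiting probability arbitrarily close to one, $|\partial_jf_0|\ge\kappa$ on $R(t_0)$ for all $j\in S$.

Now apply \eqref{eq:halving} with $g=\lambda^{1.02}$ and $g'=\lambda^{1.01}$. It follows that w.h.p.\ all active proposals are strong, and none has a child with $G_j<\lambda^{1.01}$. In particular (i)--(iii) hold up to time $\tau$.

\medskip
\textit{Step 6: The shape of $R_*$.} Label the relevant features so that $\tau_1\le\dots\le\tau_s$, and write $\tau_j=t_*+2d\sqrt\lambda\,\tilde\tau_j$. In this step $\approx$ means equality up to $O(\lambda^{-0.2})$. By \eqref{eq:G} and (R3),
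\begin{equation}\label{eq:system}
\sum_k(\xi_k+\tilde\tau_j\wedge\tilde\tau_k)+2(\xi_j+\tilde\tau_j)\approx0,\qquad j=1,\dots,s.
\end{equation}
Subtracting consecutive equations gives $(s-i+2)(\tilde\tau_{i+1}-\tilde\tau_i)\approx2(\xi_i-\xi_{i+1})$. By (R4), $\xi_1>\dots>\xi_s$. Let $z_j=\xi_j+\tilde\tau_j$, so that $\lambda^{-1/2}\log(h_j(R_*)/\eps)\approx-z_j$. Then
\[
z_i-z_{i+1}\approx\frac{s-i}{s-i+2}(\xi_i-\xi_{i+1}),\qquad\sum_kz_k+2z_s\approx0,
\]
where the second relation is \eqref{eq:system} for $j=s$. These give $-z_s\approx\psi(\xi)$.

Thus side $s$ is the longest relevant side, by a factor of at least $e^{\lambda^{0.4}}$, and $\lambda^{-1/2}\log(h(R_*)/\eps)\approx\psi(\xi)$. This proves the limit in distribution. Just before $\tau$, proposals on all other features are weak. So $R_*$ is created by a frozen split on feature $s$, and Step 5 gives $G(R_*)\ge\lambda^{1.01}$. This proves (a). Since $\psi(\xi)\ge c\lambda^{-0.05}$, we also get
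\begin{equation}\label{eq:vol}
|R_*|=\frac{G(R_*)}{n\,h(R_*)^2}\le\eps^se^{-\lambda^{0.4}}.
\end{equation}

For (c), let $K_j$ be the number of rings of clock $j$ by time $t_*$. Up to $o_P(1)$, $\xi_j$ is the sum of $(K_j-t_*/d)/(2\sqrt\lambda)$ and the centred, rescaled negative log-length after exactly $\lfloor t_*/d\rfloor$ cuts. The first terms converge to a nondegenerate Gaussian vector. They are independent of the second terms and of the vector $\xi'$ of the other chain, which are jointly tight. So in every subsequential limit, $\xi$ has a density conditionally on $\xi'$. The level sets of $\psi$ are null because $s\ge2$. Hence $1/|\psi(\xi)-\psi(\xi')|=O_P(1)$, which proves (c).

\medskip
\textit{Step 7: The subtree at $R_*$ until time $t_1$.} The values $\Gamma$ in any subtree rooted at $R_*$ sum to at most $V_{R_*}\le C\lambda^{1.02}$. So until a weak split is accepted, the subtree has at most $C\lambda^{0.02}$ leaves. W.h.p.\ these leaves receive at most $\lambda^3$ proposals before $t_1$, all with $\min(U,1-U)\ge\lambda^{-4}$. The proposed children then have volume at least $|R_*|\exp(-C\lambda^{0.02}\log\lambda)$ and are regular. Hence all weak proposals are rejected, and the subtree has at most $C\lambda^{0.02}$ leaves throughout $[\tau,t_1]$.

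Let $\mathcal S$ be the tree formed by the frozen splits at time $t_1$ and their ancestors. It is independent of $x$. By \eqref{eq:vol} and Markov's inequality, w.h.p.\ at least half of the cube is covered by leaves of $\mathcal S$ of volume at most $\eps^se^{-\lambda^{0.4}}$. Delete from $\mathcal S$ any splits inside $R_*$. Since $\eps^{-s}\ge\sqrt n$ and the depth is at most $\lambda^3$,
\begin{equation}\label{eq:w}
w(\mathcal S)\ge\sqrt n\,e^{\lambda^{0.3}}.
\end{equation}
Growing a tree never decreases $w$, so the same bound holds for every tree containing $\mathcal S$.

\medskip
\textit{Step 8: The subtree at $R_*$ after time $t_1$.} Condition on everything up to $t_1$, and from then on make iterations at rate one. Let $I$ be the set of subtrees at $R_*$ with at most $\lceil\lambda^2\rceil$ leaves. Let $O$ be the set of trees that contain $\mathcal S$ and have $R_*$ as a leaf. Let $\mathcal B\subset I$ consist of the subtrees with $\lceil\lambda^2\rceil$ leaves or more than $\lambda^{0.03}$ large leaves.

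Modify the chain in two ways. Reject all moves that leave $O\times I$. When the subtree is in $\mathcal B$, multiply the rates of moves inside $R_*$ by $n^{-A-1}$. The modified chain agrees with the original until the subtree enters $\mathcal B$ or a frozen split is pruned. It is irreducible, and reversible with respect to $\pi_O\otimes\pi_I$, where $\pi_O$ is $\pi$ conditioned on $O$ and
\[
\pi_I(\U)\propto W(\U)\,n^{(A+1)1\{\U\in\mathcal B\}}.
\]

The subtree changes $b$ and $w$ by at most $\lambda^2$. By \eqref{eq:kernel} and \eqref{eq:w}, Lemma \ref{lem:local} applies with $\delta=\lambda^2n^{-1/2}e^{-\lambda^{0.3}}$. By \eqref{eq:budget}, its second term is at most $C\delta^2n\lambda=o(1)$. If $\U_1$ is the subtree at time $t_1$, we obtain
\begin{equation}\label{eq:KL}
\KL(\nu_t^I\|\pi_I)\le\log(1/\pi_I(\U_1))+o(1)\qquad\text{for all }t.
\end{equation}

By Step 7 and Lemma \ref{lem:data}(b), $W(\U_1)\ge\exp(-C\lambda^{1.02})$. Lemma \ref{lem:data}(c) then gives $\pi_I(\U_1)\ge\exp(-C\lambda^{1.02})$ and $\pi_I(\mathcal B)\le\exp(-c\lambda^{1.03})$. The inequality $\KL(\nu\|\pi_I)\ge\nu(\mathcal B)\log(1/\pi_I(\mathcal B))-\log2$ now gives $\nu_t^I(\mathcal B)\le C\lambda^{-0.01}$.

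Take $t=2n^A$. If the modified chain enters $\mathcal B$ before this time, it is still there at this time with probability at least $1-2/n$. So it enters $\mathcal B$ with probability $o(1)$. W.h.p.\ this period contains at least $n^A$ iterations. Together with Step 7, this proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias} (Bias determines the error)}

\begin{proof}
Call a node $R$ of the drawn tree \emph{simple} if $n|R|\ge\eps^{-1.9}$ and it satisfies the two leaf counts in Lemma \ref{lem:cell}(b). In a simple node $R$, the leaves of volume less than $\lambda^{-0.04}|R|$ occupy a fraction at most $\lambda^{-0.01}+\lambda^2\eps^{0.5}$. The maximal simple nodes are disjoint and are defined without reference to $x$. W.h.p.\ $R_*$ is simple, and so lies inside one of them. Hence $|L|\ge\lambda^{-0.04}|R_*|$ w.h.p.

It follows that each side of $L$ is at least $\lambda^{-0.04}$ times that of $R_*$, that $L$ is regular, and that $G(L)\ge\lambda^{0.89}$. By \eqref{eq:theta} and Lemma \ref{lem:data}(d),
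\[
\frac{\theta_L-\bar f_L}{h(L)}=O_P\Big(\frac{\lambda^{0.3}}{\sqrt{G(L)}}\Big)=o_P(1).
\]
Since $f_0\in C^1$, we have $\bar f_L-f_0(x)=\nabla f_0(x)\cdot(\bar x-x)+o_P(h(L))$. By Step 6 above, all relevant sides other than the longest are $o_P(h(L))$. Therefore
\[
\frac{f(x)-f_0(x)}{h(L)}=\partial_jf_0(x)\,\frac{\bar x_j-x_j}{h_j(L)}+o_P(1).
\]
Given the tree and $L$, the last fraction is uniform on $[-1/2,1/2]$. By (A1), $\min_{k\in S}|\partial_kf_0(x)|>0$ almost surely. The main term is thus bounded, and bounded away from zero in probability.
\end{proof}

\subsection{Proof of Lemma \ref{lem:persist} (Persistent leaves)}

\begin{proof}
We keep the notation of Section \ref{app:cell}, where $s$ labels the long side of $R_*$. By Step 7 there, proposals inside $R_*$ before $t_1$ have regular children. Those on features other than $s$ are weak and are rejected.

\medskip
\textit{Step 1: Reaching the critical scale.} Let $K$ be a large constant. Apply \eqref{eq:halving} from time $\tau$, with $g=K\lambda$ and $g'=\sqrt K\lambda$. After a further time $O_P(\log\lambda)$, the tagged leaf is a box $R^\dagger$ created by a frozen split, with
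\[
\sqrt K\lambda\le G(R^\dagger)\le K\lambda,\qquad|\partial_sf_0|\ge\kappa\text{ on }R^\dagger.
\]
The limiting probability of this event can be made arbitrarily close to one by taking $\kappa$ small and then $K$ large.

\medskip
\textit{Step 2: The short run.} For a tagged leaf $R\subset R^\dagger$, put $\omega=(s+2)\,\partial_sf_0(x)^2\,G_s(R)/(32v\lambda)$. A split on $s$ has $|\bar f_{R_1}-\bar f_{R_2}|=(|\partial_sf_0(x)|+o(1))h_s(R)/2$ and $\tilde N=\eps^{-2+o(1)}$. So \eqref{eq:r} and \eqref{eq:gain} give
\[
\log r=\frac\lambda{s+2}\big(4\omega U(1-U)-1+o(1)\big).
\]
For large $K$, we start with $2\le\omega\le CK$. Fix a small $\eta>0$. Call a proposal \emph{good} if $4\omega U(1-U)>1+\eta^2$, \emph{bad} if this quantity is less than $1-\eta^2$, and \emph{borderline} otherwise. W.h.p.\ all bad proposals before $t_1$ are rejected. A good proposal is accepted. It is pruned at rate at most $2/r$, so w.h.p.\ it survives until $t_1$.

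Suppose $\omega>1+\eta$. A proposal is good with probability at least $c\sqrt\eta$. It is borderline, or has a child with $|\omega-1|\le\eta$, with probability $O(\eta)$. So, except with probability $O(\sqrt\eta)$, the first proposal that is not bad is good and leaves $|\omega-1|>\eta$. A good split has $U(1-U)\ge c/K$ and so multiplies $\omega$ by at most $1-c/K$.

After a number of such splits that is bounded in terms of $K$, and a time $O_P(1)$, we reach $\omega<1-\eta$. All further proposals are then bad, and the tagged leaf does not change until $t_1$. Since $\tau=O(\lambda)$, this period contains the short run. The failure probability is arbitrarily small if we choose $\kappa$, then $K$, then $\eta$. This proves (a).

\medskip
\textit{Step 3: Creating a frozen cell with little signal.} Let $\zeta=K^{-0.4}$. By symmetry, suppose $x_s$ is at relative position $z\le1/2$ in the long side of $R^\dagger$. If $z>\zeta$, ask that the next proposal on $s$ cut at a fraction in $[z-\zeta/2,z)$. This keeps at least half of the side and puts $x_s$ at relative position at most $\zeta$. Then, in either case, ask that the next proposal on $s$ cut at a fraction in $[\zeta,2\zeta]$.

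These requests are met with conditional probability at least $\zeta^2/3$. The cuts have $\Gamma\ge c\kappa^2K^{0.1}\lambda$, so they are frozen if $K$ is large. The resulting tagged leaf $R^\circ$ has
\[
G(R^\circ)\le8K^{-0.2}\lambda,\qquad n|R^\circ|=\eps^{-2+o(1)}.
\]
Fix $K$ so large that every split of $R^\circ$ is weak and, by Lemma \ref{lem:data}(b), $Z(R^\circ)\ge\eps^{1.1}$. Then with probability at least $c-o(1)$, such a box $R^\circ$ is created and is still a leaf at time $t_1$.

\medskip
\textit{Step 4: Splitting this cell has little posterior weight.} Fix a deterministic box $R$ with $n|R|\ge\eps^{-1.98}$, and a depth. Let $Y$ be the sum of $W(\U)$ over the nontrivial subtrees at $R$ with at most $\lceil\lambda^2\rceil$ leaves. Each such subtree has a large leaf. If it has only one, then one child of its root has relative volume at most $2\lambda^2\eps^{0.58}$, an event of prior probability at most $8\lambda^2\eps^{0.58}$. By \eqref{eq:anneal}, the expectation of $Y$ restricted to the event of Lemma \ref{lem:data}(a) is at most
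\[
C\eps^{4/3}+C\lambda^2\eps^{0.58+2/3}\le\eps^{1.24}.
\]
On that event, therefore, $Y>\eps^{1.2}$ with probability at most $\eps^{0.04}$.

The box $R^\circ$ depends on the data, but has few possible values. Given $x$, the clocks and the marks, it and its depth are determined by which rings produced its ancestral splits. W.h.p.\ these include exactly the relevant rings before $t_*-\lambda^{0.58}$ and no ring after $t_*+\lambda^{0.58}$, and there are at most $\lambda^{0.6}$ rings in between. This gives a list of at most $2^{\lambda^{0.6}}$ candidates that is independent of the data. A union bound shows that $Y\le\eps^{1.2}$ for $R^\circ$, except with probability $o(1)$.

\medskip
\textit{Step 5: The long run.} Repeat Step 8 of Section \ref{app:cell} with $R^\circ$ in place of $R_*$. Take $\mathcal S$ to consist of all frozen splits at $t_1$ and their ancestors, and $\mathcal B$ to consist of the subtrees with $\lceil\lambda^2\rceil$ leaves. Now $\U_1$ is the trivial subtree, and $W(\U_1)\ge(1-\alpha)\eps^{1.1}$. By Step 4 and Lemma \ref{lem:data}(c), all other states have total modified weight at most $\eps^{1.2}+n^Ce^{-\lambda^2}$. Thus $\pi_I(\U_1)\to1$.

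By \eqref{eq:KL} and Pinsker's inequality, $\nu_t^I(\U_1)\to1$ uniformly in $t$. As before, w.h.p.\ $\mathcal B$ is not entered by time $2T$. The expected number of iterations of the modified chain made by that time from a nontrivial subtree is $\int_0^{2T}(1-\nu_t^I(\U_1))\,dt=o(T)$. W.h.p.\ this period contains all retained iterations. So on the event of Step 3, $R^\circ$ is a leaf in all but an $o_P(1)$ fraction of them. This proves (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:post} (Posterior error)}

\begin{proof}
Let $k=\eps^{-s}=n\eps^2$. Repeatedly bisecting the relevant features gives a tree with $O(k)$ leaves and $\sum_LV_L=O(k)$. By Lemma \ref{lem:data}(b), $\sum_\T W(\T)\ge e^{-Ck\lambda}$. Lemma \ref{lem:data}(c) then gives $\pi\{b>k\lambda^2\}\to0$. If $b\le k\lambda^2$ and $\sum_LV_L>k\lambda^4$, Lemma \ref{lem:data}(b) gives $\prod_LZ(L)\le e^{-ck\lambda^4}$. These trees therefore also have vanishing posterior mass.

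For the remaining trees, let $L$ be the leaf containing $x$. The mean of $(\bar f_L-f_0(x))^2$ over $x$ is at most $2k\lambda^4/n+C/m^2\le C\eps^2\lambda^4$. Also, $|L|\ge1/(k\lambda^3)$ outside a set of volume $1/\lambda$. For such leaves, \eqref{eq:theta} and Lemma \ref{lem:data}(a) give $\theta_L-\bar f_L=O_P(\eps\lambda^2)$.
\end{proof}

\end{document}
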